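# Energy-Efficient OFDMA With Per-User Power Budgets: The Exact Worst-Case Relaxation Gap and a 0.95-Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies energy efficiency (EE) maximization when any number of users, each with its own power budget, compete for orthogonal Gaussian channels of equal bandwidth. The circuit power is a constant plus a cost for each assigned link. We consider the convex time-sharing relaxation in which the power of a user on one channel cannot exceed its budget. The worst-case ratio of the true optimum to the relaxed optimum is determined exactly, for both EE and weighted sum rate. It is the infimum $\rho^*$ of an explicit function of three variables, and $20/21\le\rho^*<0.9551$. A deterministic polynomial-time algorithm attains this ratio to any prescribed accuracy, whereas submodularity gives $1-1/e$ for the sum rate. With time-averaged sum power and throughput constraints, the same guarantee holds for the EE and for each user's required throughput. If no channel takes more than a fraction $1/m$ of a budget in the relaxed water-filling solution, the relative loss is $O(1/m^2)$, with a sharp leading constant. No polynomial-time approximation scheme exists unless P = NP.**

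**Keywords**

Energy efficiency (EE), OFDMA, power allocation, water-filling, duality gap, approximation algorithm.

## I. Introduction

Energy efficiency, measured in delivered data per unit of consumed energy, is a basic design objective in wireless networks. For one transmitter with parallel channels, its maximization is well understood. He, Zhang, Zhao and Shen [1] locate the optimal water level in low-degree polynomial time under power and throughput constraints. Related methods cover other link models and users with preassigned channels [2]–[4].

In a network, the channels must also be divided among the users. The standard example is the uplink of orthogonal frequency-division multiple access (OFDMA), where every user has its own power budget. Even sum rate maximization is then strongly NP-hard [5], [6]. The usual remedy, for EE as well as for power and rate, is to let users share channels fractionally, or to solve a Lagrange dual problem, and then to recover an assignment [7]–[9]. The basic question is how much this can lose.

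The known answers are mainly asymptotic. Yu and Lui [10] showed that the duality gap vanishes under a time-sharing condition, which holds in the limit of many channels. Luo and Zhang [11] obtained an $O(1/\sqrt K)$ estimate for $K$ channels with Lipschitz gains, in a more general interference model. Estimates of the Aubin–Ekeland type [12] allow a loss of about one channel per user, which can be the entire throughput when users are numerous. In another direction, Thekumparampil, Thangaraj and Vaze [13] proved that the water-filling rate is submodular in the set of channels. Greedy assignment therefore achieves $1/2$ of the optimal sum rate, and the algorithm of [14] achieves $1-1/e\approx0.632$. We know of no better previous guarantee for arbitrary numbers of users and arbitrary gains.

In this paper, the worst case is determined exactly for channels of equal bandwidth. We retain in the relaxation the valid constraint that no channel receives more than the user's whole budget. The relaxed EE then never exceeds the true optimum by more than 5%. The exact worst-case ratio is the constant $\rho^*$ in (3), and it is attained, to any accuracy, in polynomial time. No assumption is made on the gains, the signal-to-noise ratios, or the number of channels per user.

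The rounding step is that of Shmoys and Tardos [15]. Its worst case has been analyzed for other nonlinear objectives in [16], [17]. Tight relaxation gaps are also known when each utility is a concave function of one additive quantity [18], [19], and our extremal instances follow the pattern of the standard example for budgeted allocation [18]. Water-filling rates are not of this form. The new part is their analysis, which reduces the loss of every user to that of one shared channel and one private channel.

Section II states the problem. Section III presents the algorithm and the main theorem. Section IV treats throughput requirements and users with many channels. Section V gives examples and the hardness result, and Section VI concludes the paper.

## II. Problem Statement

There are $M$ users and $K$ channels of equal bandwidth. User $u$ has a weight $w_u>0$, a power budget $P_u>0$, and a noise-normalized gain $a_{uk}\ge0$ on channel $k$. At least one gain is positive. The fixed circuit power is $s_0>0$, and assigning channel $k$ to user $u$ costs a further $c_{uk}\ge0$. Logarithms are natural.

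An *allocation* consists of indicators $x_{uk}\in\{0,1\}$ and powers $s_{uk}$ satisfying

$$
\sum_u x_{uk}\le1,\qquad 0\le s_{uk}\le P_ux_{uk},\qquad \sum_k s_{uk}\le P_u. \tag{1}
$$

The rate, transmit power and link circuit power of user $u$ are

$$
R_u=\sum_k x_{uk}\ln\Big(1+\frac{a_{uk}s_{uk}}{x_{uk}}\Big),\qquad S_u=\sum_k s_{uk},\qquad C_u=\sum_k c_{uk}x_{uk},
$$

where terms with $x_{uk}=0$ are zero. The target problem is to maximize

$$
\eta=\frac{\sum_u w_uR_u}{s_0+\sum_u(S_u+C_u)}. \tag{2}
$$

Its optimal value is denoted by $\eta_{\rm opt}$. For $M=1$ and $c_{uk}=0$, this is the first problem of [1].

### A. Relaxed Problem and the Constant $\rho^*$

A *relaxed allocation* satisfies (1) with $x_{uk}\in[0,1]$. Relaxed allocations form a polytope on which every $R_u$ is concave. Let $\eta_{\rm rel}\ge\eta_{\rm opt}$ be the maximum of (2) on this polytope.

For the weighted sum rate $\sum_u w_uR_u$, dualize the last constraint of (1). The original and the relaxed problem have the same dual function,

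$$
\sum_u\lambda_uP_u+\sum_k\max_u\max_{0\le p\le P_u}\big[w_u\ln(1+a_{uk}p)-\lambda_up\big].
$$

Strong duality holds for the relaxed problem. For this objective, the relaxation gap is therefore exactly the duality gap.

Let $W(\alpha,\beta)=\max_{0\le t\le1}[\ln(1+(1-t)\alpha)+\ln(1+t\beta)]$ be the water-filling rate of two channels with unit power. Define

$$
\rho^*=\inf_{\alpha\ge\beta>0,\ 0<q<1}\ \frac{qW(\alpha,\beta)+(1-q)\ln(1+\beta)}{q\ln(1+\alpha)+\ln(1+(1-q)\beta)}. \tag{3}
$$

**Lemma 1:** $20/21\le\rho^*<0.9551$.

*Proof.* See Appendix A. □

### B. Water Tank With Fractional Stairs

We use the water tank of [1], [20]. Fix a user and omit its index. A channel of gain $a_k>0$ is a stair of depth $d_k=1/a_k$. For a list $D$ of depths, let

$$
v(D,S)=\max\Big\{\sum_{d\in D}\ln(1+p_d/d):\ p_d\ge0,\ \sum_{d\in D}p_d\le S\Big\},
$$

and write $v(D)=v(D,P)$. This function is concave in $S$, and geometric water-filling [20] computes its maximizer.

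In a relaxed allocation, stair $k$ has width $x_k$. For fixed widths and fixed total power $S$, the Karush–Kuhn–Tucker conditions show that the rate is maximized by $s_k=x_kp(d_k)$, where

$$
p(d)=\min\{P,(\mu-d)^+\},\qquad \sum_kx_kp(d_k)=S. \tag{4}
$$

We call $p(d)$ the *nominal power* at water level $\mu$. The nominal power and nominal rate of a list $D$ are

$$
T(D)=\sum_{d\in D}p(d),\qquad N(D)=\sum_{d\in D}\ln\big(1+p(d)/d\big).
$$

## III. Solving EE Maximization Problem

After rounding, a user sometimes holds channels whose nominal power exceeds its budget, and sometimes has power left over. We first bound the net effect for one user, and then round all users together.

### A. Local Loss of One User

The basic case has one stair $d_0$ of width $q$, together with a list $H$ of full stairs.

**Lemma 2:** Let $H$ be a nonempty list of depths, $0<d_0\le\min H$, and $0<q<1$. Define

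$$
\begin{aligned}
V(H)&=\max_{0\le p_0\le P}\big[q\ln(1+p_0/d_0)+v(H,P-qp_0)\big],\\
I(H)&=q\,v(H\cup\{d_0\})+(1-q)\,v(H).
\end{aligned}
$$

Then $I(H)\ge\rho^*V(H)$.

*Proof.* See Appendix B. □

The next lemma extends this bound to interlacing lists.

**Lemma 3:** Fix $P$ and $\mu$. Let $D=(d_1,\dots,d_n)$ and $D'=(d'_1,\dots,d'_{n'})$ be nondecreasing lists of depths below $\mu$, with

$$
n'\ge n-1,\qquad d'_j\le d_{j+1}\quad(1\le j<n). \tag{5}
$$

Suppose that $T(D)>P>T(D')$. Put $\Delta=v-\rho N$ with $\rho=\rho^*$. Then

$$
\frac{\Delta(D)}{T(D)-P}+\frac{\Delta(D')}{P-T(D')}\ge0. \tag{6}
$$

*Proof.* Let $H=(d_2,\dots,d_n)$. This list is nonempty, since $p(d_1)\le P<T(D)$. The nominal power and nominal rate of a stair are nonincreasing in its depth. Hence (5) gives

$$
T(H)\le T(D')<P,\qquad N(H)\le N(D'),\qquad |H|\le|D'|.
$$

Let $G$ be either $H$ or $D'$, and put $E=P-T(G)>0$. No nominal power in $G$ reaches $P$, so all its stairs are filled to level $\mu$. The extra power $E$ raises them equally. Therefore

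$$
\frac{\Delta(G)}{E}=(1-\rho)\frac{N(G)}{E}+\frac1\mu\cdot\frac{\ln(1+z)}{z},\qquad z=\frac{E}{|G|\mu}.
$$

Since $\ln(1+z)/z$ is decreasing, neither term is larger for $H$ than for $D'$. It thus suffices to prove (6) for $D'=H$.

Put $b=p(d_1)$ and $q=(P-T(H))/b\in(0,1)$. The two denominators in (6) are now $(1-q)b$ and $qb$, so (6) becomes

$$
q\,v(D)+(1-q)\,v(H)\ge\rho\big[N(H)+q\ln(1+b/d_1)\big]. \tag{7}
$$

Since $T(H)=P-qb$, the bracket is at most $V(H)$ with $d_0=d_1$. Lemma 2 gives (7). □

The reduction of (6) to (7) used only $\rho\le1$. This will be needed in Section IV-B.

### B. Global Channel and Power Allocation

The algorithm cuts each tank into columns of unit width and keeps at most one stair from each column. It is called energy-efficient column water-filling (EE-CWF).

**Algorithm EE-CWF:**

0) *Input:* a relaxed allocation $(x,s)$.

1) *Pre-processing.* For each user, discard the channels of zero gain and redistribute the remaining power by (4). Set $x_{uk}=0$ wherever the nominal power is zero.

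2) *Columns.* For each user $u$, place intervals of lengths $x_{uk}$ consecutively from the origin, in nondecreasing order of depth. Let $y_{(u,j),k}$ be the length of the overlap of interval $k$ with the column $[j-1,j)$.

3) *Decomposition.* The vector $y$ is a fractional bipartite matching between columns and channels. Write it as a convex combination of integral matchings, with positive coefficients. Let $\mathbb E$ denote the corresponding average, and let $D_u$ be the list matched to the columns of user $u$.

4) *Water-filling.* Write $T_u=T(D_u)$ and

$$
\varphi_u=\frac{\mathbb E(T_u-P_u)^+}{\mathbb E(P_u-T_u)^+},
$$

with $0/0=0$. In each matching, user $u$ water-fills $D_u$ with the power

$$
\widetilde S_u=\min\{T_u,P_u\}+\varphi_u(P_u-T_u)^+. \tag{8}
$$

5) *Output:* the resulting allocations with their coefficients, and the one of largest EE.

**Proposition 1:** On a rational input, Steps 1–4 run in polynomial time and produce at most $2MK+1$ allocations. Their rates and powers, marked by tildes, satisfy

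$$
\mathbb E\widetilde R_u\ge\rho^*R_u,\qquad \mathbb E\widetilde S_u\le S_u,\qquad \mathbb E\widetilde C_u\le C_u\qquad\text{for every }u. \tag{9}
$$

*Proof.* Step 1 lowers no rate and raises no power consumption, so we may compare with its result.

Each interval meets at most two columns, so $y$ has at most $2MK$ positive entries. These sum to at most one at every column and at every channel. The bipartite matching polytope is integral, so a decomposition into at most $2MK+1$ matchings can be found in polynomial time [21]. The other steps use only sorting and rational arithmetic.

Fix a user. It receives channel $k$ with total coefficient $x_k$. Hence

$$
\mathbb E\widetilde C=C,\qquad \mathbb EN(D)=R,\qquad \mathbb ET(D)=S\le P.
$$

The last relation gives $0\le\varphi\le1$. By (8), $\widetilde S\le P$ in every matching, and $\mathbb E\widetilde S=S$.

Every full column is matched in every matching, and only the last column can be partial. No depth in column $j$ exceeds a depth in column $j+1$. Consequently, any two lists received by the user satisfy (5).

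If $T(D)>P$, then $\widetilde R-\rho^*N(D)=\Delta(D)$. If $T(D)=P$, this difference is nonnegative. If $T(D)<P$, concavity in the power gives $\widetilde R\ge(1-\varphi)N(D)+\varphi v(D)$, so the difference is at least $\varphi\Delta(D)$. Thus

$$
\mathbb E\widetilde R-\rho^*R\ge\mathbb E[\Delta\mathbf 1_{T>P}]+\varphi\,\mathbb E[\Delta\mathbf 1_{T<P}].
$$

If $T>P$ never occurs, the right side is zero. Otherwise $T<P$ also occurs, and by the definition of $\varphi$ the right side is at least

$$
\mathbb E(T-P)^+\Big[\min_{T>P}\frac{\Delta}{T-P}+\min_{T<P}\frac{\Delta}{P-T}\Big].
$$

The minima are over the lists that occur. This expression is nonnegative by Lemma 3. □

**Theorem 1:** Over all instances of (1)–(2),

$$
\inf\frac{\eta_{\rm opt}}{\eta_{\rm rel}}=\rho^*.
$$

For rational data and $0<\delta<1$, an allocation with EE at least $(1-\delta)\rho^*\eta_{\rm rel}$ can be computed deterministically in time polynomial in the input length and $\log(1/\delta)$. Both statements also hold for the weighted sum rate. In particular, $\delta=1/400$ gives a $0.95$-approximation.

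*Proof.* Apply EE-CWF to a relaxed allocation of EE $\eta$. By (9),

$$
\mathbb E\Big[\sum_uw_u\widetilde R_u-\rho^*\eta\Big(s_0+\sum_u(\widetilde S_u+\widetilde C_u)\Big)\Big]\ge0.
$$

One of the allocations therefore has EE at least $\rho^*\eta$. This proves $\eta_{\rm opt}\ge\rho^*\eta_{\rm rel}$. The bound for the weighted sum rate follows directly from (9).

The relaxed problem is solved by bisection on $\eta$. Each trial maximizes the numerator of (2) minus $\eta$ times its denominator. This function is concave and Lipschitz on an explicit rational polytope, so the ellipsoid method applies [21]. The logarithms of $\eta_{\rm rel}$ and of the Lipschitz bound are polynomially bounded in absolute value. Relative accuracy $\delta/2$ is thus reached in the stated time. Comparing the values in Step 5 to relative accuracy $\delta/2$ completes the algorithm. The weighted sum rate needs only one concave maximization.

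For sharpness, take $\alpha\ge\beta>0$ and a rational $q=J/M\in(0,1)$. Give the $M$ users unit weights and budgets, and let $c_{uk}=0$. Each user has a private channel of gain $\beta$, on which all other users have gain zero. There are also $J$ common channels, of gain $\alpha$ for everyone.

Share every common channel equally at nominal power one, and put power $1-q$ on each private channel. The sum rate of this relaxed allocation is $M$ times the denominator in (3).

In an allocation, a user with $n$ common channels has rate at most

$$
f(n)=\max_{0\le t\le1}\big[n\ln(1+(1-t)\alpha/n)+\ln(1+t\beta)\big],
$$

where $f(0)=\ln(1+\beta)$. The bracket is jointly concave in $(n,t)$, so $f$ is concave. Hence $f(n)\le f(0)+n(f(1)-f(0))$ for integers $n\ge0$, with $f(1)=W(\alpha,\beta)\ge f(0)$. Summing over the users bounds the sum rate by $M$ times the numerator in (3).

By continuity in $q$, these instances approach $\rho^*$ for the sum rate. Their total transmit power is at most $M$, so letting $s_0\to\infty$ gives the same conclusion for EE. □

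## IV. Extended EE Maximization Problem

### A. Throughput Requirements and a Sum Power Constraint

The second problem of [1] includes a throughput requirement. With several users, we impose such requirements on time averages.

A *schedule* uses finitely many allocations for given fractions of the time. Each allocation satisfies (1), so the individual budgets hold at every instant. The EE of a schedule is (2) evaluated at the averages $\bar R_u,\bar S_u,\bar C_u$. The extended problem maximizes this EE subject to

$$
\bar R_u\ge B_u\quad\text{for all }u,\qquad \sum_u\bar S_u\le P_{\rm sum}, \tag{10}
$$

where $B_u\ge0$ and $P_{\rm sum}>0$.

**Theorem 2:** Suppose that the extended problem has rational data and is feasible, with optimal value $\eta_{\rm ext}$. For $0<\delta<1$, a schedule of at most $2MK+1$ allocations can be computed, in time polynomial in the input length and $\log(1/\delta)$, such that

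$$
\eta\ge(1-\delta)\rho^*\eta_{\rm ext},\qquad \bar R_u\ge(1-\delta)\rho^*B_u\ \text{ for all }u,\qquad \sum_u\bar S_u\le P_{\rm sum}.
$$

*Proof.* Average the variables $(x,s)$ of a feasible schedule. The result is a relaxed allocation with the same powers and, by concavity, no smaller rates. The relaxed problem with the convex constraints (10) is therefore feasible and has value at least $\eta_{\rm ext}$.

Bisection and the ellipsoid method find a relaxed allocation that meets the linear constraints, has $R_u\ge(1-\delta)B_u$, and has EE at least $(1-\delta)\eta_{\rm ext}$. Apply Proposition 1, and use the coefficients as time fractions. □

### B. Users With Many Channels

Discarding one of $m$ comparable channels can cost a fraction of order $1/m$ of a user's rate. In EE-CWF, the first-order gains and losses cancel. Define

$$
\kappa=\max_{0<p<1}\frac{p^2}{-\ln(1-p)}\approx0.407.
$$

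**Proposition 2:** Suppose that, after Step 1, every nominal power of user $u$ is at most $P_u/m$, where $m\ge2$. Then

$$
\mathbb E\widetilde R_u\ge\Big(1-\frac{\kappa}{8(m-1)^2}\Big)R_u. \tag{11}
$$

As $m\to\infty$, no rounding method can guarantee a smaller leading constant than $\kappa/8$.

*Proof.* By the proofs of Lemma 3 and Proposition 1, it suffices to prove (7) with $\rho$ equal to the factor in (11). Scale depths and powers so that $\mu=1$. Put $r=1-q$ and $\Pi=T(H)=P-qb$.

Multiplying all nominal powers in $H$ by $1+t$ changes their rate by $\sum_{d\in H}\ln(1+tp(d))$. When $d_1$ is present, give it power $b$ and take $t=-rb/\Pi$. When it is absent, take $t=qb/\Pi$. Both choices use power $P$, and their values of $t$ average to zero under the weights $q,r$.

For $z>-1$, we have $\ln(1+z)\ge z-z^2/(2\min\{1,1+z\})$. The left side of (7) thus falls short of the bracket in (7) by at most

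$$
\frac12\sum_{d\in H}p(d)^2\Big[\frac{qr^2b^2}{\Pi(P-b)}+\frac{rq^2b^2}{\Pi^2}\Big]
\le\frac{\kappa N(H)}2\cdot\frac{qr\,b^2}{(P-b)^2}
\le\frac{\kappa N(H)}{8(m-1)^2}.
$$

This proves (11).

For sharpness, let $m$ be an integer and let $p$ attain $\kappa$. Take two users with budget $P=(m+\frac12)p$, and $2m+1$ channels of depth $1-p$ for both. With $n$ channels, a user obtains the concave increasing rate $f(n)=n\ln(1+P/(n(1-p)))$.

Equal sharing has nominal power $p\le P/m$ and sum rate $2f(m+\frac12)=-(2m+1)\ln(1-p)$. The best allocation has sum rate $f(m)+f(m+1)$. On $[m,m+1]$ we have $f''=-(1+o(1))p^2/m$, so the difference is $(1+o(1))p^2/(4m)$. The relative loss is $(1+o(1))\kappa/(8m^2)$. □

For example, if no channel takes more than a tenth of its budget, a user loses less than $0.07\%$ of its rate on average.

## V. Numerical Examples and Complexity Analysis

**Example 1.** Two users with unit weights and budgets have gains $(1,0,3)$ and $(0,1,3)$. The relaxed sum rate is maximized by sharing channel 3 equally. The nominal powers are $1$ on channel 3 and $1/2$ on each private channel, and the sum rate is $\ln9$.

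The first column of each user contains half of channel 3 and half of its private channel. The second column contains the other half of the private channel. Step 3 gives two matchings, which differ in the owner of channel 3. The owner uses powers $5/6$ and $1/6$, and the other user puts power $1$ on its private channel. The sum rate is $\ln(49/6)$, about $0.9558$ times the relaxed value. Thus three channels already come close to the worst case.

**Example 2.** The constraint $s_{uk}\le P_ux_{uk}$ is essential for Theorem 1. Let $M$ users with unit gains and budgets share one channel. Without this constraint, the relaxed sum rate is $\ln(1+M)$, whereas the optimum is $\ln2$.

The last result shows that some constant loss is unavoidable for every polynomial-time method, unless P = NP. The reduction adapts the familiar one from three-dimensional matching to machine scheduling [22]. We use Petrank's theorem [23]: there are constants $\theta>0$ and $\ell$ such that, for triples from three $n$-element sets with each element in between $1$ and $\ell$ triples, it is NP-hard to distinguish instances with a perfect matching from those whose matchings all have size at most $(1-\theta)n$.

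**Proposition 3:** For some $\delta_0>0$, it is NP-hard to approximate the maximum EE, or the maximum sum rate, within a factor $1-\delta_0$. This holds even when $w_u=P_u=1$, $c_{uk}=0$ and $a_{uk}\in\{0,\frac12,1\}$.

*Proof.* Create a user for each triple, and group the users by their first element. A group of size $g$ has $g-1$ strong channels, of gain $1$ for its members. Each element of the second and third sets is a weak channel, of gain $1/2$ for the triples containing it. All other gains are zero.

A user with $j\ge1$ strong channels has rate $j\ln(1+1/j)$, because its weak channels stay dry. A user with no strong channel has rate $\ln(25/16)$ if it holds both its weak channels, and at most $\ln(3/2)$ otherwise.

A first strong channel thus adds at least $\ln(32/25)$, while a further one adds at most $\ln(9/8)$. In an allocation of maximum sum rate, exactly one user per group therefore lacks a strong channel. Those among these users that hold both weak channels form a matching. If the largest matching has size $n^*$, the sum rate is at most

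$$
(M-n)\ln2+n\ln\tfrac32+n^*\ln\tfrac{25}{24},
$$

and this value is attained when $n^*=n$. Since $M\le\ell n$, the two cases differ by a constant factor. Taking $s_0$ to be a sufficiently large constant multiple of $M$ preserves a constant gap for EE. □

## VI. Conclusion

For equal-bandwidth OFDMA with per-user power budgets, the worst-case ratio between the optimum and the relaxation of Section II is exactly $\rho^*$, for both EE and weighted sum rate. Rounding and water-filling attain this ratio to any accuracy in polynomial time. The loss decreases quadratically as a user spreads its power over more channels.

The best polynomial-time ratio lies between $\rho^*$ and $1-\delta_0$ unless P = NP, and is not determined here. The analysis does not cover unequal bandwidths, circuit power charged per active user, or throughput requirements imposed on a single allocation.

## Appendix A: Proof of Lemma 1

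At $(\alpha,\beta,q)=(4,10/9,0.42)$, the numerator in (3) is below $1.12064$ and the denominator is above $1.17336$. Hence $\rho^*<0.9551$.

For the lower bound, put $\rho=20/21$, $\varepsilon=1/21$ and $r=1-q$. Define

$$
\psi=W(\alpha,\beta)-\rho\ln(1+\alpha)\ge0,\qquad F(\beta)=\rho\ln(1+r\beta)-r\ln(1+\beta).
$$

We must show that $\psi\ge F/q$. We bound $\psi$ from below by affine functions of $\ln\beta$, and show that $F^+=\max\{F,0\}$ is convex in $\ln\beta$. Finitely many evaluations then suffice.

*1) Affine lower bounds.* Let $\omega=\beta(1+\alpha)/\alpha$. Since $\alpha\ge\beta$, water-filling shows that $W-\ln(1+\alpha)$ equals $0$ for $\omega\le1$, and $\ln[(1+\omega)^2/(4\omega)]$ for $\omega>1$.

For $0<\gamma\le1$, put

$$
A(\gamma)=(1+\gamma)\ln(1+\gamma)+(1-\gamma)\ln(1-\gamma)\ge0,
$$

with $0\ln0=0$. Then $W-\ln(1+\alpha)\ge\gamma\ln\omega-A(\gamma)$. This is immediate for $\omega\le1$. For $\omega>1$, it is the arithmetic–geometric mean inequality for $1+\omega$ with weights $(1-\gamma)/2$ and $(1+\gamma)/2$.

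With $t=\alpha/(1+\alpha)$, it follows that

$$
\psi\ge\gamma\ln\beta-\gamma\ln t-\varepsilon\ln(1-t)-A(\gamma).
$$

The right side is smallest at $t=\gamma/(\gamma+\varepsilon)$. Therefore

$$
\psi\ge\gamma\ln\beta+g(\gamma),\qquad g(\gamma)=(\gamma+\varepsilon)\ln(\gamma+\varepsilon)-\gamma\ln\gamma-\varepsilon\ln\varepsilon-A(\gamma). \tag{12}
$$

*2) Convexity.* The function $(1+z)\ln(1+z)/z$ is increasing. Wherever $F>0$, we thus have

$$
\rho>\frac{r\ln(1+\beta)}{\ln(1+r\beta)}\ge\frac{1+r\beta}{1+\beta}.
$$

At such points,

$$
\frac{d^2F}{d(\ln\beta)^2}=r\beta\Big[\frac{\rho}{(1+r\beta)^2}-\frac1{(1+\beta)^2}\Big]>0.
$$

Hence $F^+$ is convex in $\ln\beta$. Moreover,

$$
\frac{dF}{d\ln\beta}\le\frac{qr\beta^2}{(1+r\beta)(1+\beta)}\le q,
$$

so $F^+/q-\ln\beta$ is nonincreasing.

*3) Point bounds.* For $\beta\le0.1$, we have $F\le r(\rho\beta-\ln(1+\beta))\le0$.

For other $\beta$, choose $\tau\ge1$ with $20(\tau-1-\ln\tau)\le\ln(1+\beta)$. The tangent to the logarithm at $(1+\beta)/\tau$ gives

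$$
\ln(1+r\beta)\le\ln(1+\beta)+\tau-1-\ln\tau-\frac{q\tau\beta}{1+\beta}.
$$

Consequently, for every $q$,

$$
\frac Fq\le\ln(1+\beta)-\frac{\rho\tau\beta}{1+\beta}. \tag{13}
$$

*4) Comparison.* Table I lists lower bounds from (12) and upper bounds from Part 3), each rounded in the safe direction. The last two columns refer to the left endpoint of the interval.

**TABLE I: Bounds for Lemma 1**

| Interval of $\beta$ | $\gamma$ | $g(\gamma)\ge$ | (12) at left end | (12) at right end | $\tau$ | $F^+/q\le$ |
|---|---|---|---|---|---|---|
| $[0.1,0.5]$ | 0.012 | 0.0297 | 0.0020 | 0.0213 | – | 0 |
| $[0.5,0.9]$ | 0.08 | 0.0778 | 0.0223 | 0.0693 | 1.215 | 0.0198 |
| $[0.9,1.3]$ | 0.15 | 0.0865 | 0.0706 | 0.1258 | 1.275 | 0.0667 |
| $[1.3,3]$ | 0.3 | 0.0474 | 0.1261 | 0.3769 | 1.316 | 0.1246 |
| $[3,10]$ | 0.6 | −0.2154 | 0.4437 | 1.1661 | 1.419 | 0.3728 |
| $[10,\infty)$ | 1 | −1.1926 | 1.1099 | – | 1.57 | 1.0386 |

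On each bounded interval, the affine bound exceeds $F^+/q$ at both endpoints, and hence throughout by convexity. On the last interval, the claim follows from the monotonicity of $F^+/q-\ln\beta$. □

## Appendix B: Proof of Lemma 2

Put $r=1-q$. The maximizer defining $V(H)$ has a water level $\mu$ determined by

$$
b=\min\{P,\mu-d_0\},\qquad \Pi=\sum_{d\in H}(\mu-d)^+=P-qb,
$$

where $b$ is the optimal $p_0$. Note that $\Pi\ge rb>0$.

Let $\nu$ be the ordinary water level of $H\cup\{d_0\}$ with power $P$. Then $\nu\le\mu$. Let $e=\max H$. We use induction on $|H|$ and distinguish three cases.

*Case 1: $|H|=1$.* If $b=P$, then $I/V$ is the quotient in (3) with $\alpha=P/d_0$ and $\beta=P/e$, and the claim follows.

Otherwise, scale so that $\mu=1$. Then $d_0=1-b$ and $e=1-\Pi$. With $d_0$ present, both stairs are filled to level $1-rb/2$. With $d_0$ absent, the level is $1+qb$. Hence

$$
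V-I=-2q\ln(1-rb/2)-r\ln(1+qb),\qquad V=-\ln(1-\Pi)-q\ln(1-b).
$$

Replace $P$ by $b$ and $e$ by $1-rb$, so that $\Pi$ becomes $rb$ and the level remains $1$. The new values satisfy $V'-I'=V-I$ and $V'\le V$. In the new instance, $b$ equals the budget. Thus $V-I\le(1-\rho^*)V'\le(1-\rho^*)V$.

*Case 2: $|H|\ge2$ and $e\ge\nu$.* Remove one stair of depth $e$ to obtain $H'$, and put $h=|H'|$. This stair is dry when $d_0$ is present, so

$$
I(H)-I(H')=r\,[v(H)-v(H')].
$$

We claim that

$$
0\le V(H)-V(H')\le r\,[v(H)-v(H')]. \tag{14}
$$

Together with the induction hypothesis for $H'$, this gives $I(H)\ge\rho^*V(H)$.

The first inequality in (14) is clear. If $e\ge\mu$, then $V(H)=V(H')$ and the second is clear too. Suppose that $e<\mu$, and let

$$
U=P-\sum_{d\in H'}(e-d),\qquad U'=U-qb=(h+1)(\mu-e)>0.
$$

Since $e\ge\nu$, we have $U\le e-d_0$. Also $U\le P$. It follows that $U\le b$ and $U<e$, and hence $U'\le rU$.

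If power $ez$ is available above level $e$, the removed stair adds the rate

$$
\Gamma(z)=(h+1)\ln\Big(1+\frac z{h+1}\Big)-h\ln\Big(1+\frac zh\Big).
$$

Thus $v(H)-v(H')=\Gamma(U/e)$. Choosing $p_0=b$ in $V(H')$ gives $V(H)-V(H')\le\Gamma(U'/e)$.

Now $\Gamma(0)=0$, and $\Gamma'(z)=z/[(h+z)(h+1+z)]$ is nonnegative and increasing on $[0,1]$. Therefore $\Gamma(U'/e)\le\Gamma(rU/e)\le r\Gamma(U/e)$, which proves (14).

*Case 3: $h=|H|\ge2$ and $e<\nu$.* We show that $I\ge(43/45)V$. This suffices, because $43/45>0.9551>\rho^*$.

Scale so that $\mu=1$, which gives $0<b<1$. All stairs of $H\cup\{d_0\}$ are under water at level $\nu$. By concavity, this water-filling solution remains optimal when the constraints $p_d\ge0$ are weakened to $p_d>-d$. We may therefore bound $v(H\cup\{d_0\})$ from below by giving power $b$ to $d_0$ and lowering the level on $H$ by $rb/h$. Without $d_0$, the level on $H$ rises by $qb/h$. Hence

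$$
V-I\le-qh\ln(1-rb/h)-rh\ln(1+qb/h).
$$

On $[0,1/2]$, we have $-\ln(1-t)\le t+t^2/2+0.55t^3$ and $\ln(1+t)\ge t-t^2/2$. Since $h\ge2$ and $b<1$, these give

$$
V-I\le\frac{b^2}4\,(qr+0.55qr^3).
$$

Put $\hat q=\min\{q,0.4\}$. For $q\le0.4$, use $qr\le0.1156+0.32q$ and $qr^3\le27/256$. For $q\ge0.4$, use $qr\le1/4$ and $qr^3\le0.0864$. In both cases,

$$
V-I\le\frac{b^2}4(0.174+0.32\hat q)\le\frac2{45}\,b^2(1+1.8\hat q). \tag{15}
$$

It remains to bound $V$ from below. Let $L(b)=-\ln(1-b)$. The rate of $H$ at level $1$ is at least $\Pi\ge rb$, and $d_0\le1-b$. Thus

$$
V\ge(1-q)b+qL(b). \tag{16}
$$

The function $L(b)/b$ is convex, since its power series has positive coefficients. Its tangent at $b=0.82$ shows that $L(b)/b\ge4.2b-1.4$.

The right side of (16) is affine and increasing in $q$. At $q=0$, it is at least $b^2$. At $q=0.4$, it is at least $1.68b^2+0.04b\ge1.72b^2$. Therefore $V\ge b^2(1+1.8\hat q)$, and (15) gives $V-I\le(2/45)V$. □
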